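# A Short Proof of Sure Screening and Ranking Consistency for Category-Adaptive Variable Screening with Prospective Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie, Lin, Yan and Tang (2020) established sure screening, ranking consistency and a model size bound for category-adaptive screening of i.i.d. data, under conditions on the class probabilities, the signal strength and the numbers of classes and predictors. We give a short, self-contained proof of their theorem under the same conditions. After the random class size is multiplied out, a large estimation error forces a single sum with negative mean to be nonnegative, and one exponential moment bounds the probability of this event. No empirical process theory, separate analysis of the class frequency or quoted concentration inequality is needed. The proof gives explicit constants and replaces the factor $2(2n+3)$ in the original bounds by $2$. It also covers response-selective samples, provided that the utility is defined under the sampling distribution. An example shows that this proviso cannot be dropped.

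**Keywords:** Categorical response; Exponential inequality; Feature screening; Response-selective sampling; U-statistic

## 1 Introduction

When predictors far outnumber observations, it is common to rank them by a marginal utility and discard those with small values. Fan and Lv (2008) introduced sure independence screening for the linear model, and Fan and Song (2010) treated generalized linear models. For a categorical response, Mai and Zou (2013) used the Kolmogorov-Smirnov statistic, Cui et al. (2015) used conditional distribution functions, and Cheng et al. (2017) used conditional mean ranks. Xie et al. (2020) proposed category-adaptive screening, in which every class has its own set of active predictors. Their main result, Theorem 1, allows the number of classes to diverge.

The difficulty in that theorem is that the sample utility is a double sum divided by an estimate of a class probability $p_r$, which may tend to zero. An error of size $\epsilon$ must be shown to have a tail exponent of order $np_r\epsilon^2$. Bounding the double sum through its range and then dividing by $p_r$ gives only $np_r^2\epsilon^2$. Xie et al. (2020) obtain the right order by separately controlling a marginal empirical distribution function, a joint empirical distribution function and the class frequency, and by excluding the event that this frequency is too small. They use the inequalities of Bernstein and Hoeffding together with empirical process theory.

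Several related analyses are available. Li et al. (2012) used exponential bounds for U-statistics in screening, and Sang and Dang (2023) treated the numerator and the denominator of a multiclass utility in turn. Closest to our setting, Qin et al. (2025) proved screening results in a federated framework that includes a version of the category-adaptive utility, estimating its Mann-Whitney component by a ratio of U-statistics. For fixed class sizes, tail bounds for the Mann-Whitney statistic are classical; see Hoeffding (1963), Agarwal et al. (2005) and the survey of Pitcan (2017).

In this article we prove the theorem without splitting the error. We multiply out the denominator and absorb the target value and the tolerance into one kernel. This kernel vanishes unless its first observation belongs to the class of interest. Its mean and its second moment therefore both carry one factor $p_r$, and the required exponent follows from $e^x\le 1+x+x^2$ for $|x|\le1$. The ingredients are old. Replacing a statement about a ratio by one about a linear combination is the device of Fieller (1954), and averaging over disjoint pairs is due to Hoeffding (1963, Section 5). The passage from a tail bound to the screening properties is standard and follows Xie et al. (2020). Our contribution is the choice of kernel, which makes the separate estimates unnecessary.

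Section 2 states the results and compares the argument with other routes. Section 3 concludes, and the Appendix contains the complete proofs.

## 2 Main results and methodologies

### 2.1 Screening with prospective samples

Let $Y$ take values in $\{y_1,\ldots,y_R\}$ with $p_r=\Pr(Y=y_r)>0$, and let $\boldsymbol X=(X_1,\ldots,X_p)^\top$. The data $(\boldsymbol X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of $(\boldsymbol X,Y)$. The distribution, $R$ and $p$ may depend on $n$, and limits are taken as $n$ and $p$ grow together.

Fix a class $r$. The active set $\mathcal A_r$ consists of those $j$ for which $\Pr(Y=y_r\mid\boldsymbol X)$ depends on $X_j$. Write $s_r=|\mathcal A_r|$ and $\mathcal I_r=\{1,\ldots,p\}\setminus\mathcal A_r$. With $F_{j,r}(x)=\Pr(X_j\le x\mid Y=y_r)$ and $\hat p_r=n^{-1}\sum_{i}I(Y_i=y_r)$, the utility of Xie et al. (2020) and its estimate are

$$\tau_{j,r}=E\{F_{j,r}(X_j)\}-\frac12, \tag{2.1}$$

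$$\hat\tau_{j,r}=\frac{1}{n(n+1)\hat p_r}\sum_{k=1}^n\sum_{i=1}^n I(X_{ij}\le X_{kj},\,Y_i=y_r)-\frac12. \tag{2.2}$$

If $\hat p_r=0$, we set $\hat\tau_{j,r}=0$. Both quantities lie in $[-1/2,1/2]$. For a threshold $\gamma_n$, the selected set is

$$\hat{\mathcal A}_r=\{1\le j\le p:|\hat\tau_{j,r}|>\gamma_n\}.$$

We use the conditions of Xie et al. (2020).

(C1). For positive constants $c_1$ and $c_2$, every class probability lies in $[c_1/R,\,c_2/R]$.

(C2). For constants $c>0$ and $0\le\kappa<1/2$, $\min_{j\in\mathcal A_r}|\tau_{j,r}|\ge 2cn^{-\kappa}$.

(C3). For positive constants $K$ and $\xi$ with $2\kappa+\xi<1$, $R\le Kn^{\xi}$.

(C4). For a constant $m_0>0$, $\liminf\{\min_{j\in\mathcal A_r}|\tau_{j,r}|-\max_{j\in\mathcal I_r}|\tau_{j,r}|\}\ge m_0$.

Condition (C3) is the assumption $R=O(n^\xi)$ with its constant named. Of Condition (C1), only the lower bound for the class under study will be used. Put $b=c_1/(24K)$.

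**THEOREM 1**

(i) (Sure screening property) *Under Conditions (C1) and (C3), for every $c_4>0$,*

$$\Pr\Big(\max_{1\le j\le p}|\hat\tau_{j,r}-\tau_{j,r}|\ge c_4n^{-\kappa}\Big)\le 2p\exp(-bc_4^2n^{1-2\kappa-\xi}).$$

*If Condition (C2) also holds and $\gamma_n\le c'n^{-\kappa}$ for a constant $0<c'<2c$, then*

$$\Pr(\mathcal A_r\subset\hat{\mathcal A}_r)\ge 1-2s_r\exp\{-b(2c-c')^2n^{1-2\kappa-\xi}\}.$$

(ii) (Ranking consistency property) *Under Conditions (C1) and (C4), with $R\log n=o(nm_0^2)$ and $R\log p=o(nm_0^2)$, almost surely*

$$\liminf_{n\to\infty}\Big\{\min_{j\in\mathcal A_r}|\hat\tau_{j,r}|-\max_{j\in\mathcal I_r}|\hat\tau_{j,r}|\Big\}\ge\frac{m_0}{2}>0.$$

(iii) (Size of the selected model) *Under Conditions (C1) and (C3), with $\gamma_n=c_8n^{-\kappa}$ for a constant $c_8>0$,*

$$\Pr\Big\{|\hat{\mathcal A}_r|\le (c_8/2)^{-1}n^{\kappa}\sum_{j=1}^p|\tau_{j,r}|\Big\}\ge 1-2p\exp\{-b(c_8/2)^2n^{1-2\kappa-\xi}\}.$$

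This contains all three parts of Theorem 1 of Xie et al. (2020), with the same powers of $n$ in the exponents and with $2$ in place of $2(2n+3)$. Their part (i) leaves the threshold implicit, and their proof corresponds to $c'=c$. Some restriction is unavoidable, because a threshold $\gamma_n\ge1/2$ selects nothing.

*Remark 1.* All three parts follow from the inequality

$$\Pr(|\hat\tau_{j,r}-\tau_{j,r}|\ge\epsilon)\le 2\exp(-np_r\epsilon^2/24),$$

which is Lemma 1 in the Appendix. It requires only i.i.d. sampling and $p_r>0$. In particular, the proof does not use continuity of the predictors.

*Remark 2.* Known results offer two other ways to shorten the original proof. The first is to bound the empirical distribution functions by the Dvoretzky-Kiefer-Wolfowitz inequality (Massart 1990). This keeps the decomposition of the error and the need to handle the random class size, and it imports a substantial theorem.

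The second is to condition on the labels. For continuous predictors and $0<N<n$, where $N=n\hat p_r$, the estimate (2.2) is $(n-N)/(n+1)$ times a centered Mann-Whitney statistic. One must then prove or quote a two-sample inequality. Since both the resulting exponent and the conditional mean depend on $N$, binomial estimates are needed as well. The proof of Lemma 1 consists of one averaging argument, of the kind needed for that two-sample inequality alone, and has no second stage.

### 2.2 Screening with response-selective samples

Suppose now that the data are i.i.d. copies of $(\boldsymbol X^*,Y^*)$. The law of $\boldsymbol X^*$ given $Y^*$ is that of $\boldsymbol X$ given $Y$, but the probabilities $p_r^*=\Pr(Y^*=y_r)$ are set by the design. Define $\tau^*_{j,r}$, $\hat\tau^*_{j,r}$ and $\hat{\mathcal A}^*_r$ from the starred variables as in Section 2.1. The sets $\mathcal A_r$ and $\mathcal I_r$ keep their population meaning.

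(C5). For positive constants $\tilde c_1$ and $\tilde c_2$, $p_r^*$ lies in $[\tilde c_1/R,\,\tilde c_2/R]$.

**THEOREM 2** *Theorem 1 holds for $\hat\tau^*_{j,r}$ and $\hat{\mathcal A}^*_r$, with Condition (C5) in place of (C1) and $b=\tilde c_1/(24K)$, provided that $\tau_{j,r}$ is replaced by $\tau^*_{j,r}$ in the conclusions and in Conditions (C2) and (C4).*

Theorem 2 of Xie et al. (2020) is stated without this last replacement, and its proof uses the identity $\tau^*_{j,r}=\tau_{j,r}$. The design preserves $F_{j,r}$, but it changes the marginal law under which the expectation in (2.1) is taken. This dependence of the utility on the class proportions was pointed out by Qin et al. (2025). The following example shows that all three conclusions can fail without the replacement.

*Example 1.* Take $R=3$, $r=1$ and $p=n$. Given $Y=y_1,y_2,y_3$, let $X_1$ be normal with variance $1$ and mean $0,-1,1$, respectively. Let the other predictors be i.i.d. standard normal and independent of $(X_1,Y)$. Then $\mathcal A_1=\{1\}$.

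Put $\delta=\Phi(1/\sqrt2)-1/2>0$, where $\Phi$ is the standard normal distribution function. Under class probabilities $(q_1,q_2,q_3)$, the utility of $X_1$ is

$$\frac{q_1}{2}+q_2\Big(\frac12-\delta\Big)+q_3\Big(\frac12+\delta\Big)-\frac12=(q_3-q_2)\delta,$$

and every other utility is zero. Let the population probabilities be $(0.5,0.2,0.3)$, so that $\tau_{1,1}=\delta/10$. Conditions (C1)-(C4) hold with $\kappa=0$, $\xi=1/2$, $c=\delta/20$ and $m_0=\delta/10$, as do the growth conditions in part (ii). Both designs below satisfy (C5). For each, Lemma 1, the union bound and the Borel-Cantelli lemma give $\max_j|\hat\tau^*_{j,1}-\tau^*_{j,1}|\to0$ almost surely.

Under the design $(1/3,1/3,1/3)$, every $\tau^*_{j,1}$ is zero. Hence $\hat\tau^*_{1,1}$ is inconsistent for $\tau_{1,1}$, the threshold $\gamma_n=c$ eventually discards $X_1$, and the gap in part (ii) tends to zero. Under the design $(0.3,0.1,0.6)$, we have $\tau^*_{1,1}=\delta/2$. The threshold $\gamma_n=c_8=\delta/4$ then eventually selects $X_1$, although the size bound computed from the population utilities equals $4/5$.

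## 3 Conclusion

For prospective samples, the main theorem of Xie et al. (2020) follows under its original conditions from one elementary exponential moment bound. Keeping the class indicator inside the kernel removes the random denominator and, in the same step, gives the required dependence on the number of classes. For response-selective samples, the argument controls the utility of the sampling distribution, and the signal conditions have to be checked for that utility.

## Appendix

Fix $j$ and $r$, and abbreviate $\tau=\tau_{j,r}$ and $\hat\tau=\hat\tau_{j,r}$. Put

$$W_i=I(Y_i=y_r),\qquad N=\sum_{i=1}^nW_i,\qquad D_{ik}=I(X_{ij}\le X_{kj})-\frac12 .$$

Sums over $i\ne k$ run over ordered pairs. By (2.1) and independence, $E(D_{12}\mid W_1=1)=\tau$. The diagonal terms of the double sum in (2.2) add up to $N$, and the remaining terms add up to $\sum_{i\ne k}W_iD_{ik}+(n-1)N/2$. Therefore

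$$(n+1)N\hat\tau=\sum_{i\ne k}W_iD_{ik}, \tag{A.1}$$

which is also true when $N=0$.

**LEMMA 1** *For an i.i.d. sample with $p_r>0$ and every $\epsilon>0$,*

$$\Pr(|\hat\tau-\tau|\ge\epsilon)\le2\exp(-np_r\epsilon^2/24).$$

*Proof of Lemma 1.* The event is empty if $\epsilon>1$, and the bound exceeds $1$ if $\epsilon<2/n$. So we may assume that $t=\epsilon/2$ satisfies $1/n\le t\le1/2$, and in particular that $n\ge2$. Fix a sign $\sigma\in\{-1,1\}$ and define

$$h_{ik}=W_i\{\sigma(D_{ik}-\tau)-t\}.$$

If $\sigma(\hat\tau-\tau)\ge2t$, then (A.1) and $|\tau|\le1/2$ give

$$\sum_{i\ne k}h_{ik}=N\{(n+1)\sigma(\hat\tau-\tau)+2\sigma\tau-(n-1)t\}\ge N\{(n+3)t-1\}\ge0. \tag{A.2}$$

The variable $h_{12}$ vanishes when $W_1=0$. Given $W_1=1$, it has mean $-t$ and variance at most $1/4$. Since $|th_{12}|\le3/4$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$Ee^{th_{12}}\le1-p_rt^2+p_rt^2\Big(\frac14+t^2\Big)\le1-\frac{p_rt^2}{2}\le e^{-p_rt^2/2}. \tag{A.3}$$

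Let $m=\lfloor n/2\rfloor\ge n/3$. For a permutation $\pi$ of $\{1,\ldots,n\}$, put $S_\pi=\sum_{l=1}^m h_{\pi(2l-1),\pi(2l)}$. Its terms involve disjoint pairs of observations, so they are independent copies of $h_{12}$. By symmetry, the average $\bar S$ of $S_\pi$ over all permutations is a positive multiple of $\sum_{i\ne k}h_{ik}$. Using (A.2), the convexity of the exponential and (A.3), we obtain

$$\Pr\{\sigma(\hat\tau-\tau)\ge\epsilon\}\le\Pr(\bar S\ge0)\le Ee^{t\bar S}\le\frac1{n!}\sum_\pi Ee^{tS_\pi}\le e^{-mp_rt^2/2}\le e^{-np_r\epsilon^2/24}.$$

Adding the bounds for the two signs proves the lemma. ∎

*Proof of Theorem 1.* Write $\Delta_j=|\hat\tau_{j,r}-\tau_{j,r}|$. By Lemma 1, Condition (C1) and the union bound, every fixed $J\subset\{1,\ldots,p\}$ satisfies

$$\Pr\Big(\max_{j\in J}\Delta_j\ge\epsilon\Big)\le2|J|\exp\{-c_1n\epsilon^2/(24R)\}. \tag{A.4}$$

Under Condition (C3) and for $\epsilon=an^{-\kappa}$, the right side is at most $2|J|\exp(-ba^2n^{1-2\kappa-\xi})$. We take $J=\{1,\ldots,p\}$ unless stated otherwise.

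(i) The first assertion is the case $a=c_4$. For the second, take $J=\mathcal A_r$ and $a=2c-c'$. Outside the event in (A.4), Condition (C2) gives $|\hat\tau_{j,r}|>c'n^{-\kappa}\ge\gamma_n$ for every $j\in\mathcal A_r$.

(ii) Take $\epsilon=m_0/4$. Since $\log p+2\log n=o(nm_0^2/R)$, the right side of (A.4) is at most $2n^{-2}$ for large $n$. By the Borel-Cantelli lemma, almost surely $\max_j\Delta_j<m_0/4$ for all large $n$. The sample gap in part (ii) then differs from the population gap in Condition (C4) by less than $m_0/2$, which proves the assertion.

(iii) Take $a=c_8/2$, so that $\epsilon=\gamma_n/2$. Outside the event in (A.4), every $j\in\hat{\mathcal A}_r$ has $|\tau_{j,r}|>\gamma_n/2$. Summing over these $j$ gives $|\hat{\mathcal A}_r|\gamma_n/2\le\sum_{j=1}^p|\tau_{j,r}|$. ∎

*Proof of Theorem 2.* The starred observations are i.i.d., so Lemma 1 applies with $p_r^*$ and $\tau^*_{j,r}$. Condition (C5) then gives the starred form of (A.4) with $\tilde c_1$ in place of $c_1$. The rest of the preceding proof uses $\mathcal A_r$ only as a fixed set of indices in Conditions (C2) and (C4), so it applies unchanged. ∎
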